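# How many qubits can an anti-degradable channel carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At any fixed non-zero fidelity, $n$ uses of a finite-dimensional anti-degradable channel generate only $o(n)$ qubits of entanglement. We ask how many they do generate. For every channel in the interior of the anti-degradable set the answer is $O(1)$: a code of dimension $M$ has fidelity at most $M^{-c}$, with $c>0$ independent of $n$.

On the boundary this can fail. Erasure and amplitude damping channels of transmissivity $0<\eta<\frac12$ carry $\Theta(\log n)$ qubits at every fixed fidelity in $(0,\eta)$. If $t\ge1$ is an integer, $\eta\le\frac1{t+2}$, and the fidelity lies strictly between $\eta^{t+1}$ and $\eta^t$, the optimal code dimension is $\Theta(n^t)$. For all $0<\eta<\frac12$ we find the exact decay exponent of their fidelity when $\log n\ll\log M\ll n$. The converse bounds extend to private codes.

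## I. Introduction

A capacity theorem describes the part of the optimal code size that is linear in the number $n$ of channel uses. When the capacity vanishes, it leaves even the order of growth open. The standard quantum channels of zero capacity are the anti-degradable ones, whose output can be reproduced by the environment.

Morgan and Winter [1] introduced the term "pretty strong converse" with the observation that a channel of zero capacity carries a *bounded* number of qubits, however large $n$ is, provided the error is below a threshold. For symmetric channels their argument reaches error $1/\sqrt2$, that is, squared fidelity $\frac12$. They reduced the strong converse for degradable channels to the behaviour of symmetric channels beyond this point.

The strong converse has since been proved for degradable and anti-degradable channels [2], and for all finite-dimensional channels [3], [4]. The bound of [2] allows $O(\sqrt n\log n)$ qubits at fixed fidelity, and the 50% erasure channel does carry $\Omega(\sqrt n)$ qubits at fidelity below $\frac12$ [5]. Extendibility gives bounds independent of $n$ [6], [7], but these level off at a positive fidelity as the code grows. For erasure channels this is unavoidable: Castro-Landolt, Ahmed and Smith [8] found the optimal fidelity $\eta+(1-\eta)/M$ for fixed dimension $M$ and $n\to\infty$.

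We return to the boundedness statement itself. *Up to which error does an anti-degradable channel carry only boundedly many qubits, and how does the number grow beyond that error?*

For almost all anti-degradable channels we find that the number is bounded at every error below $1$. This includes the qubit depolarizing channel throughout the range $\frac14<p<\frac12$, where it has positive two-way capacity and partial transposition gives no such bound. For erasure and amplitude damping channels we find instead a staircase. The plateau of [8] ends at $M\approx n$, and for small $\eta$ it is followed by plateaus of height $\eta^2,\eta^3,\dots$, ending at $M\approx n^2,n^3,\dots$. We determine the first $\lfloor1/\eta\rfloor-1$ steps exactly. Far out, our upper and lower bounds differ asymptotically by a factor of at most two.

Section II fixes definitions. Section III attaches an operator to each anti-degradable channel and proves the estimate behind all our converses. The bound independent of $n$ is Theorem 4 in Section IV. Section V gives a general logarithmic converse, and Section VI the staircase (Theorem 8). Sections VII and VIII treat symmetric channels and private codes. Section IX lists open problems and the sources of our methods. Three auxiliary results are proved in the appendix.

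## II. Codes at zero capacity

All spaces are finite dimensional. A channel $\mathcal N:\mathcal L(A)\to\mathcal L(B)$ has a Stinespring isometry $V:A\to B\otimes E$ and a complementary channel $\mathcal N^c$. We put $\Pi=VV^\dagger$. Superscripts on a vector denote its reduced operators, $\log$ is binary, and $x\ll y$ means $x/y\to0$.

An *entanglement-generating code of dimension $M$* consists of a unit vector $\phi\in R\otimes A^n$ and a decoding channel $\mathcal D:\mathcal L(B^n)\to\mathcal L(\hat R)$, where $|R|=|\hat R|=M$. Its *fidelity* is
$$f=\operatorname{Tr}\big[\Phi\,(\mathrm{id}\otimes\mathcal D\circ\mathcal N^{\otimes n})(\phi)\big],$$
with $\Phi$ the maximally entangled state. This is the square of the fidelity used in [1], so the error is $\epsilon=\sqrt{1-f}$.

As in [1], $N_E(n,\epsilon)$ is the largest dimension of a code with error at most $\epsilon$. We write $f(n,M)$ for the supremum of $f$ over codes of dimension at least $M$. Implied constants never depend on $n$, $M$ or the code.

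**Example** *(PPT channels).* If all states $(\mathrm{id}\otimes\mathcal N)(\phi)$ have positive partial transpose, then $f(n,M)\le1/M$ for all $n$ [1, Sec. III].

**Example** *(Amplitude damping).* Store an $m$-dimensional system in the position of one excitation among $m$ qubits. Under amplitude damping of transmissivity $\eta$, it arrives intact with probability $\eta$. Using $t$ such blocks gives $f(n,\lfloor n/t\rfloor^t)\ge\eta^t$.

## III. Anti-degradable channels and exchange operators

The channel $\mathcal N$ is *anti-degradable* if $\mathcal N=\mathcal A\circ\mathcal N^c$ for some channel $\mathcal A$. Applying $\mathcal A$ to $E$ and symmetrizing gives a *symmetric extension*: a channel $\mathcal M:\mathcal L(A)\to\mathcal L(BB')$ that is invariant under swapping its outputs and has both marginals equal to $\mathcal N$.

For any operator $L$ on $BE$, define a linear map $\Lambda_L:\mathcal L(BB')\to\mathcal L(A)$ by
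$$\Lambda_L(X\otimes Y)=V^\dagger X_B\,L\,Y_BV .$$

**Definition 1.** An *exchange operator* for $\mathcal N$ is a Hermitian contraction $K$ on $BE$ such that $KV=V$ and $\Lambda_K$ is completely positive. We denote by $\lambda(\mathcal N)$ the least $\lambda\ge0$ for which some exchange operator satisfies $K\ge-\lambda\mathbb 1$.

The map $\Lambda_K$ is then unital. The number $\lambda(\mathcal N)$ is the value of a semidefinite programme. It does not depend on the dilation, since $K$ can be compressed to the minimal one or extended by zero. Exchange operators play the role of the swap symmetry in [1, Lemma 1].

**Lemma 2.** *Let $V$ be minimal and let $\mathcal M$ be a symmetric extension of $\mathcal N$. There is an exchange operator $K$ with $\Lambda_K=\mathcal M^\dagger$. If the Choi matrix of $\mathcal M$ is positive definite, then $\|K-\Pi\|<1$, and $L\mapsto\Lambda_L$ is a bijection onto the linear maps $\mathcal L(BB')\to\mathcal L(A)$.*

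*Proof.* By minimality, the vectors $X_BVa$ span $BE$. In particular $L\mapsto\Lambda_L$ is injective. Let $\tilde V$ be a dilation of $\mathcal M$. Since both marginals of $\mathcal M$ equal $\mathcal N$, the assignments
$$J:X_BVa\mapsto X_B\tilde Va,\qquad J':X_BVa\mapsto X_{B'}\tilde Va$$
preserve inner products and define isometries. Put $K=J^\dagger J'$. Then $\|K\|\le1$, $KV=V$ and $\Lambda_K=\mathcal M^\dagger$. Swap invariance gives $\Lambda_{K^\dagger}=\Lambda_K$, so $K$ is Hermitian.

If the Choi matrix is positive definite, then $Z\mapsto\mathcal M^\dagger(Z)-\delta(\operatorname{Tr}Z)\mathbb 1$ is completely positive for some $\delta>0$. For an orthonormal basis $|j\rangle$ of $A$ and operators $Z_j$ on $BB'$, this gives
$$\Big\|\sum_jZ_j\tilde V|j\rangle\Big\|^2\ge\delta\sum_j\operatorname{Tr}Z_j^\dagger Z_j.\tag{1}$$
Suppose $Ku=\pm u$, and write $u=\sum_jX_jV|j\rangle$. Then $J'u=\pm Ju$, so (1) forces $\mathbb 1\otimes X_j=\pm X_j\otimes\mathbb 1$. Each $X_j$ is therefore a scalar, and $u\in VA$. This proves $\|K-\Pi\|<1$.

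Inequality (1) also shows that $(X_j)_j\mapsto\sum_jX_jV|j\rangle$ is injective. Hence $\dim BE=|A||B|^2$, and $L\mapsto\Lambda_L$ is onto by counting dimensions. ∎

**Example** *(Loss and dephasing).* Let $A=B=\mathbb C|*\rangle\oplus\mathbb C^d$. For probabilities $p_++p_-+p_0=1$ with $0<p_+<p_-$, define
$$V|*\rangle=|{*}{*}\rangle,\qquad V|a\rangle=\sqrt{p_+}\,|a\,{*}\rangle+\sqrt{p_-}\,|{*}\,a\rangle+\sqrt{p_0}\,|a\,\hat a\rangle.\tag{2}$$
Here $a=1,\dots,d$, and the $|\hat a\rangle$ are further orthonormal vectors of $E$.

For $(p_+,p_-,p_0)=(\eta,1-\eta,0)$, the case $d=1$ is amplitude damping, and restricting the input to $\mathbb C^d$ gives the erasure channel. In both cases we call $\eta$ the transmissivity.

Put $\lambda=p_+/p_-$ and define an isometry $U:E\to B'\otimes E$ by
$$U|*\rangle=|{*}{*}\rangle,\qquad U|a\rangle=\sqrt\lambda\,|a\,{*}\rangle+\sqrt{1-\lambda}\,|{*}\,a\rangle,\qquad U|\hat a\rangle=|a\,\hat a\rangle .$$
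Then $\mathrm{SWAP}_{BB'}UV=UV$. So $K=U^\dagger\,\mathrm{SWAP}_{BB'}U$ is an exchange operator, with $\Lambda_K(Z)=(UV)^\dagger Z_{BB'}UV$. It acts as follows:

- It fixes $|{*}{*}\rangle$, and is a projector on the span of the $|x\,\hat a\rangle$.
- It maps $|a\,a'\rangle$ to $\lambda|a'a\rangle$.
- On each pair $|a\,{*}\rangle,|{*}\,a\rangle$ it is $\begin{pmatrix}0&\sqrt\lambda\\ \sqrt\lambda&1-\lambda\end{pmatrix}$, with eigenvalues $1$ and $-\lambda$.

Thus $\lambda(\mathcal N)\le p_+/p_-$, and this remains true after restricting the input.

The next lemma contains everything that our converses use about a code.

**Lemma 3.** *For every code of dimension $M$ and fidelity $f$ there is a vector $g\in R\otimes(BE)^n$ such that*
$$\|g\|^2\le f,\qquad\langle g|\Pi^{\otimes n}|g\rangle\ge f^2,\tag{3}$$
*and, for all operators $L_1,\dots,L_n$ on $BE$,*
$$|\langle g|L_1\otimes\dots\otimes L_n|g\rangle|\le\frac1M\prod_i\|\Lambda_{L_i}\|_{\rm cb}.\tag{4}$$

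Here $\|\cdot\|_{\rm cb}$ is the completely bounded norm, which equals $1$ for unital completely positive maps.

*Proof.* Let $T=(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi)$, $\Psi=V^{\otimes n}\phi$ and $g=T\Psi$. We have $0\le T\le\mathbb 1$, $\langle\Psi|g\rangle=f$ and $\Pi^{\otimes n}\Psi=\Psi$. These give (3).

Two maximally entangled projectors sharing $R$ satisfy $\|\Phi_{R\hat R}\Phi_{R\hat R'}\|=1/M$. Applying $\mathrm{id}\otimes\mathcal D^\dagger\otimes\mathcal D^\dagger$ yields
$$\|T_{RB^n}T_{RB'^n}\|\le1/M.\tag{5}$$
Expanding $T$ in product operators shows that
$$\langle g|L_1\otimes\dots\otimes L_n|g\rangle=\langle\phi|(\mathrm{id}_R\otimes\Lambda_{L_1}\otimes\dots\otimes\Lambda_{L_n})(T_{RB^n}T_{RB'^n})|\phi\rangle,$$
and (4) follows. ∎

## IV. A converse independent of the block length

**Theorem 4.** *Let $\mathcal N(\rho)=(1-s)\mathcal N_0(\rho)+s(\operatorname{Tr}\rho)\sigma$, where $\mathcal N_0$ is anti-degradable, $0<s\le1$, and $\sigma$ is a state of full rank. There is a constant $c>0$ such that, for all $n$ and $M$,*
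$$f(n,M)\le M^{-c}.$$

The anti-degradable channels form a convex body in the affine space of Hermiticity- and trace-preserving maps. Every interior point has the stated form, because it can be moved slightly away from the completely depolarizing channel without leaving the body. The boundary has measure zero, so we obtain:

**Corollary 5.** *For every channel in the interior of the anti-degradable set, and hence for Lebesgue-almost every anti-degradable channel, there is $c>0$ such that*
$$\sup_n\ \log N_E(n,\epsilon)\le\frac1c\log\frac1{1-\epsilon^2}\qquad\text{for all }\epsilon<1.$$

A product state already has fidelity $1/M$, so the dependence on $\epsilon$ is optimal up to the constant as $\epsilon\to1$.

The idea of the proof is that the right-hand side of (4) does not grow with $n$ as long as $\Lambda_L$ is unital and completely positive. For an interior channel, such maps fill an open subset of a real affine space whose complexification contains $\Lambda_\Pi$. Analytic continuation then carries the bound to $\Pi$.

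We use the following case of the two-constants theorem [16]. *If a polynomial has modulus at most $1$ on $|z|\le r$ and at most $\mu\le1$ on $[-r,r]$, then it has modulus at most $\sqrt\mu$ on $|z|\le r/3$.* Indeed, the harmonic measure of the diameter in either half-disc is
$$1-\frac2\pi\Big|\arg\frac{r+z}{r-z}\Big|\ \ge\ 1-\frac4\pi\arctan\frac{|z|}r,$$
which exceeds $\frac12$ for $|z|\le r/3$.

*Proof of Theorem 4.* Mix a symmetric extension of $\mathcal N_0$ with the constant channel $\sigma\otimes\sigma$. This gives a symmetric extension of $\mathcal N$ with positive definite Choi matrix. Let $K$ be its exchange operator from Lemma 2.

The map $\Lambda_{\Pi-K}$ vanishes on all operators $X\otimes\mathbb 1$ and $\mathbb 1\otimes X$. Write it as $\Gamma_1+i\Gamma_2$ with $\Gamma_1,\Gamma_2$ Hermiticity preserving. Both $\Gamma_j$ vanish on the same operators, since that set is closed under adjoints.

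By Lemma 2, $\Gamma_j=\Lambda_{H_j}$ for unique operators $H_j$, and $H_1+iH_2=\Pi-K$. Because the vectors $X_BVa$ span $BE$, the vanishing conditions say that $H_jV=0$ and $V^\dagger H_j=0$. Hence
$$K(z_1,z_2)=K+z_1H_1+z_2H_2$$
is the direct sum of the identity on $VA$ and an operator on $(VA)^\perp$. Since $\|K-\Pi\|<1$ and the Choi matrix of $\Lambda_K$ is positive definite, there is $0<r\le1$, depending only on the channel, such that:

- $\|K(z_1,z_2)\|\le1$ for complex $z_j$ with $|z_j|\le r$;
- $\Lambda_{K(z_1,z_2)}$ is unital and completely positive for real $z_j$ with $|z_j|\le r$.

Take a code, its vector $g$, and the polynomial
$$h(z_1,z_2)=\langle g|K(z_1,z_2)^{\otimes n}|g\rangle.$$
By Lemma 3, $|h|\le1$ on the complex polydisc and $|h|\le1/M$ on the real square. Apply the two-constants bound first in $z_1$, with $z_2$ real, and then in $z_2$. This gives
$$|h(z_1,z_2)|\le M^{-1/4}\qquad\text{for complex }|z_1|,|z_2|\le r/3.\tag{6}$$

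Now restrict to the complex line
$$K(w,iw)=\Pi+(1-w)(K-\Pi).$$
On the circle $w=1-e^{i\theta}$ this operator is a contraction, so $|h(w,iw)|\le1$. On the arc $|\theta|\le r/3$ we have (6). At the centre $w=1$ the operator is $\Pi$, so $h(1,i)\ge f^2$ by (3). Subharmonicity of $\ln|h(w,iw)|$ therefore gives
$$2\ln f\le-\frac r{3\pi}\cdot\frac14\ln M.$$
This proves the theorem with $c=r/(24\pi)$. ∎

**Example** *(Depolarizing channels).* The qubit depolarizing channel with total Pauli error probability $p$ is anti-degradable at $p=\frac14$ (see [2]) and constant at $p=\frac34$. Theorem 4 therefore applies for all $\frac14<p\le\frac34$. It also applies to the 50% erasure channel followed by any non-zero amount of depolarizing noise on its whole output space.

## V. Logarithmic converse

On the boundary there need not be an open family of extensions. One exchange operator is still enough for a logarithmic bound, provided it does not have the eigenvalue $-1$. For $0<\lambda<1$ and integers $t\ge1$, put
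$$\eta=\frac\lambda{1+\lambda},\qquad\gamma_t=\frac{\lambda^t}{\sqrt{2\pi t\lambda(1-\lambda^2)}}.$$

**Theorem 6.** *For each $0<\lambda<1$ there are positive numbers $u_t$ satisfying*
$$u_t\le\lambda^t,\qquad u_t\le\eta^t\ \text{ if }\eta\le\tfrac1{t+1},\qquad u_t\le(2+o(1))\gamma_t\ \text{ as }t\to\infty,\tag{7}$$
*with the following property. For every anti-degradable channel with $\lambda(\mathcal N)\le\lambda$, and every fixed $t\ge1$,*
$$f(n,M)\le u_t+O\!\left(n^{t-1}/M\right).$$
*In particular, $N_E(n,\epsilon)$ is bounded if $1-\epsilon^2>\eta$, and $\log N_E(n,\epsilon)=O(\log n)$ for every $\epsilon<1$.*

The proof reduces to a statement about polynomials, which is proved in the appendix.

**Lemma 7.** *There are positive numbers $u_t$ satisfying (7), and constants $C_t$, all depending only on $\lambda$ and $t$, such that every polynomial*
$$W(z)=\sum_kW_kz^k=\sum_ja_j(z+\lambda)^j$$
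*with all $W_k\ge0$ obeys $W(0)\le u_tW(1)+C_t\max_{j<t}|a_j|$.*

*Proof of Theorem 6.* Split an exchange operator $K\ge-\lambda\mathbb 1$ into its positive and negative parts, $K=K_+-K_-$. For a code with vector $g$, set
$$K_z=K_++\frac z\lambda K_-=K+\frac{z+\lambda}\lambda K_-,\qquad W(z)=\langle g|K_z^{\otimes n}|g\rangle.$$
The coefficients $W_k$ are non-negative. Also $K_+\ge\Pi$, and $K_z$ is a contraction for $|z|\le1$. So (3) gives
$$W(0)\ge f^2,\qquad|W(z)|\le f\quad\text{for }|z|\le1.\tag{8}$$
Let $\kappa=\max\{1,\|\Lambda_{K_-/\lambda}\|_{\rm cb}\}$. Expanding the tensor power about $z=-\lambda$ and applying (4) to each term gives
$$|a_j|\le\binom nj\frac{\kappa^j}M,\qquad|W(z)|\le\frac{e^{\kappa n|z+\lambda|}}M.\tag{9}$$
Lemma 7 now yields $f(f-u_t)\le O(n^{t-1}/M)$. If $f>u_t$, we divide by $f$ and use $1/f<1/u_t$. The last two assertions follow from $u_1\le\eta$ and $u_t\to0$. ∎

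Equations (8) and (9) also hold for $\lambda=1$, where they apply to every anti-degradable channel.

## VI. Erasure and amplitude damping channels

Let $S_k$ be a sum of $k$ independent signs, each equal to $+1$ with probability $\eta$. Put
$$w_t=\sup_k\Pr\{S_k\ge t\}.$$

**Theorem 8.** *Let $\mathcal N$ be the amplitude damping channel, or an erasure channel of input dimension $d\ge2$, with transmissivity $0<\eta<\frac12$. Put $\lambda=\eta/(1-\eta)$, and let $t\ge1$ be an integer.*

*(a) If $n^{t-1}\ll M\ll n^t$, all limit points of $f(n,M)$ lie in $[w_t,u_t]$. When $\eta\le\frac1{t+1}$ both endpoints equal $\eta^t$, so that*
$$f(n,M)\longrightarrow\eta^t.$$
*For every fixed $\eta$, we have $(1-o(1))\gamma_t\le w_t\le u_t\le(2+o(1))\gamma_t$ as $t\to\infty$.*

*(b) If $u_{t+1}<1-\epsilon^2<w_t$, then*
$$\log N_E(n,\epsilon)=t\log n+O(1).$$
*This interval of fidelities is $(\eta^{t+1},\eta^t)$ when $\eta\le\frac1{t+2}$. It is non-empty for all sufficiently large $t$ when $\eta<\frac13$. Moreover, $\log N_E(n,\epsilon)=\Theta(\log n)$ whenever $0<1-\epsilon^2<\eta$.*

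*(c) If $\log n\ll\log M\ll n$, then*
$$-\log f(n,M)=(1+o(1))\,\frac{\log M}{\log(n/\log M)}\,\log\frac{1-\eta}\eta.$$

For the lower bounds we extend the single-excitation code of Section II to arbitrary channels. The next two statements are proved in the appendix.

**Lemma 9.** *Let $\Psi=V^{\otimes n}\phi$ be a unit vector, with a reference $R$ of any dimension, written as a sum of mutually orthogonal vectors $\Psi_x$. Suppose that for each $x$ in a set $\mathcal G$ there is a state $\sigma_x$ with $\Psi_x^{RE^n}\le D^{-1}\mathbb 1\otimes\sigma_x$. Let $p=\sum_{x\in\mathcal G}\|\Psi_x\|^2>0$. Then, for $0<\zeta<1$,*
$$f\big(n,\lfloor Dp\zeta^4/|\mathcal G|^2\rfloor\big)\ge p-3\zeta.$$

**Proposition 10.** *For any channel, let $\phi_0,\phi_1\in A$ be unit vectors, and let $P$ and $Q$ be the support projectors of $\mathcal N(\phi_0)$ and $\mathcal N^c(\phi_0)$. Put*
$$p_+=\|(P^\perp\otimes Q)V\phi_1\|^2,\qquad p_-=\|(P\otimes Q^\perp)V\phi_1\|^2.$$
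*Let $\xi_1,\xi_2,\dots$ be independent, equal to $\pm1$ with probabilities $p_\pm$ and to $0$ otherwise. There is a constant $C$ such that, for all positive integers with $m_1+\dots+m_k\le n$, all $D>0$ and all $0<\zeta<1$,*
$$f\big(n,\lfloor Dp\zeta^4C^{-k}\rfloor\big)\ge p-3\zeta,\qquad\text{where }\ p=\Pr\Big\{\prod_{i=1}^km_i^{\xi_i}\ge D\Big\}.$$

*Proof of Theorem 8.* The example in Section III gives $\lambda(\mathcal N)\le\lambda$, so Theorem 6 applies.

In Proposition 10, take $(\phi_0,\phi_1)=(|*\rangle,|1\rangle)$ for amplitude damping and $(|1\rangle,|2\rangle)$ for erasure. In both cases $p_+=\eta$ and $p_-=1-\eta$. With all $m_i=m=\lfloor n/k\rfloor\ge2$ and $D=m^t$, we get $p=\Pr\{S_k\ge t\}$. Hence every fidelity below $w_t$ is attained with dimension $\Omega(n^t)$.

Taking $k=t$ shows that $w_t\ge\eta^t$. For large $t$, choose instead $k=t/(1-2\eta)+O(1)$ with the parity of $t$. Then $\mathbb ES_k=-t+O(1)$. For each fixed $j\ge0$, the local limit theorem gives
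$$\Pr\{S_k=t+2j\}=\lambda^{t+2j}\Pr\{S_k=-t-2j\}\sim\frac{\lambda^{t+2j}}{\sqrt{2\pi k\eta(1-\eta)}}.$$
Since $k\eta(1-\eta)\sim t\lambda/(1-\lambda^2)$, summing over $j$ yields
$$\Pr\{S_k\ge t\}\ge(1-o(1))\gamma_t.\tag{10}$$
These facts and Theorem 6 prove (a) and (b). For the assertion about $\eta<\frac13$, note that $u_{t+1}\le(2\lambda+o(1))\gamma_t$ and $2\lambda<1$.

For (c), put $\ell=\log(n/\log M)\to\infty$ and fix $0<\delta<1$. Let $t=\lceil(1+\delta)\log M/\ell\rceil$, which tends to infinity, and choose $k=O(t)$ as in (10). Since $k\ll\log M$, eventually $m=\lfloor n/k\rfloor\ge2^\ell$. Proposition 10 with $\zeta=p/6$ gives dimension at least $2^{t\ell-O(t)}\ge M$ and fidelity at least $p/2\ge\lambda^{t+o(t)}$.

For the converse, use the automorphism of the unit disc
$$\beta(z)=\frac{z+\lambda}{1+\lambda z},\qquad\beta(0)=\lambda.$$
Set $r=\delta\ln M/(2\kappa n)$, which tends to $0$. On $|\beta(z)|=r$ we have $|z+\lambda|\le2r$, so $|W|\le M^{\delta-1}$ by (9). On $|\beta(z)|=1$ we have $|W|\le f$ by (8). Hadamard's three-circles theorem, applied to $W\circ\beta^{-1}$, gives
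$$f^2\le M^{-(1-\delta)\vartheta}f^{1-\vartheta},\qquad\vartheta=\frac{\log\lambda}{\log r}\sim\frac{\log(1/\lambda)}\ell.$$
Thus $-\log f\ge(1-\delta)\vartheta\log M/(1+\vartheta)$. Letting $\delta\to0$ in both bounds proves (c). ∎

The threshold for boundedness can also be found exactly in the presence of dephasing.

**Corollary 11.** *For the channel (2) with $0<p_+<p_-$, put $f_0=p_+/(p_++p_-)$. Then $N_E(n,\epsilon)$ is bounded if $1-\epsilon^2>f_0$, and $\log N_E(n,\epsilon)=\Theta(\log n)$ if $0<1-\epsilon^2<f_0$.*

*Proof.* The upper bounds follow from Theorem 6 with $\lambda=p_+/p_-$. For the lower bound, apply Proposition 10 with $(\phi_0,\phi_1)=(|*\rangle,|1\rangle)$, $m_i=m^{2^{k-i}}$ and $D=m$. The required event occurs when the first non-zero $\xi_i$ is $+1$, which has probability $f_0(1-p_0^k)$. Fix $k$ large and $\zeta$ small, and take $m=\lfloor(n/k)^{2^{1-k}}\rfloor$. ∎

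## VII. Symmetric channels

A channel is *symmetric* if it is both degradable and anti-degradable. Here the same tools show that the behaviour found in [5] for the 50% erasure channel is the only non-trivial possibility.

**Theorem 12.** *For a symmetric channel, either all outputs commute and $f(n,M)\le1/M$, or $\log N_E(n,\epsilon)=\Theta(\sqrt n)$ for every $1/\sqrt2<\epsilon<1$.*

*Proof.* Use (8) and (9) with $\lambda=1$. We have $|W(-e^{i\theta})|\le M^{-1/2}$ for $|\theta|\le\theta_0=\min\{\pi,\ln M/(2\kappa n)\}$. Subharmonicity gives $2\ln f\le-\theta_0\ln M/(2\pi)$. Hence $\log M=O(\sqrt n)$ at fixed fidelity.

For an input state $\rho$, measure the observables $\mathcal N(\rho)$ on $B$ and $\mathcal N^c(\rho)$ on $E$ in the state $V\rho V^\dagger$. Call the outcomes $x$ and $y$. The mean of $\log(y/x)$ is the coherent information, which vanishes for a symmetric channel.

Suppose the variance is positive for some $\rho$. Take $n$ copies of a purification, and decompose the resulting $\Psi$ by the eigenprojectors $P_x$ of $\Psi^{B^n}$ and $Q_y$ of $\Psi^{E^n}$. There are polynomially many terms. The Schmidt decomposition gives $(P_x\Psi)^{RE^n}\le x\mathbb 1$, so
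$$(P_xQ_y\Psi)^{RE^n}\le x\,\mathbb 1\otimes Q_y\le\frac xy\,\mathbb 1\otimes\Psi^{E^n}.$$
By the central limit theorem, the terms with $\log(y/x)\ge a\sqrt n$ have limiting weight arbitrarily close to $\frac12$ when $a>0$ is small. Lemma 9 gives the lower bound.

Otherwise, $\mathcal N(\rho)_BV=\mathcal N^c(\rho)_EV$ for all invertible $\rho$, and hence for all $\rho$. Then, for any two states,
$$\mathcal N(\rho)\mathcal N(\sigma)=\operatorname{Tr}_E\big[\mathcal N^c(\rho)V\sigma V^\dagger\big]=\operatorname{Tr}_E\big[V\sigma V^\dagger\mathcal N^c(\rho)\big]=\mathcal N(\sigma)\mathcal N(\rho).$$
A channel with commuting outputs is entanglement breaking, so $f(n,M)\le1/M$. ∎

## VIII. Converses for private codes

A private code consists of signal states $\rho_x$ on $A^n$ and a POVM $(Y_x)$ on $B^n$, for $x=1,\dots,M$. Let $p_x$ be the probability of decoding $x$ correctly, and let $\omega_x$ be the corresponding state of $E^n$. Following [1, Sec. VI], the error $\epsilon$ and the privacy $\delta$ are defined by
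$$\sqrt{1-\epsilon^2}=\frac1M\sum_x\sqrt{p_x},\qquad\sqrt{1-\delta^2}=\max_\omega\frac1M\sum_x\|\sqrt{\omega_x}\sqrt\omega\|_1.$$

**Theorem 13.** *If $\epsilon^2+\delta^2<1$, the fidelity bounds of Theorems 4 and 6 hold for private codes with $M$ messages, with the fidelity replaced by $(\sqrt{1-\delta^2}-\epsilon)^2$. At fixed such $\epsilon$ and $\delta$, the channels of Theorem 4 therefore carry $O(1)$ private bits, and those of Theorem 6 carry $O(\log n)$.*

*Proof.* Lemma 3 used only an operator $0\le T\le\mathbb 1$ satisfying (5), with $f=\langle\Psi|T|\Psi\rangle$. We take $T$ to be a privacy test [18]. The overlap estimate for such tests appears in [10], and we include a proof.

Purify each $\rho_x$ by $\phi_x\in A_0A^n$, with $A_0$ large. Put $R=XA_0$ and $\phi=M^{-1/2}\sum_x|x\rangle\phi_x$. Let $\psi_x=\sqrt{Y_x}\,V^{\otimes n}\phi_x$, and let $\chi\in A_0B^nE^n$ purify the optimal $\omega$. Uhlmann's theorem provides unitaries $U_x$ on $A_0B^n$ with
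$$\langle\chi|U_x^\dagger|\psi_x\rangle=\big\|\sqrt{\psi_x^{E^n}}\sqrt\omega\big\|_1\ge\|\sqrt{\omega_x}\sqrt\omega\|_1-\sqrt{1-p_x}.$$
The inequality is subadditivity of $\operatorname{Tr}\sqrt{\,\cdot\,}$, since $\omega_x-\psi_x^{E^n}$ is positive with trace $1-p_x$. Define
$$U=\sum_x|x\rangle\langle x|_X\otimes U_x,\qquad P=U\Phi_{X\hat X}U^\dagger,\qquad Y=\sum_x|x\rangle_{\hat X}\otimes\sqrt{Y_x},\qquad T=Y^\dagger PY.$$
The unit vector $U(|\Phi\rangle\otimes\chi)$ lies in the range of $P$, and the average of the $p_x$ is at least $1-\epsilon^2$. Therefore
$$\sqrt{\langle\Psi|T|\Psi\rangle}\ge\frac1M\sum_x\langle\chi|U_x^\dagger|\psi_x\rangle\ge\sqrt{1-\delta^2}-\epsilon.$$

Let $P_1,P_2$ be copies of $P$ that share only $R$, and let $Q_i$ project onto $X=\hat X_i$. The $Q_i$ commute and $P_i\le Q_i$, so $P_1P_2=(P_1Q_2)(Q_1P_2)$. Also $P_1Q_2P_1=P_1/M$ and $P_2Q_1P_2=P_2/M$. Hence $\|P_1P_2\|\le1/M$, and compressing by $Y\otimes Y$ gives (5). ∎

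## IX. Conclusion

For almost every anti-degradable channel, the boundedness behind the pretty strong converse holds at all errors below $1$. Unbounded code sizes occur only on the boundary of the anti-degradable set, where we have found both logarithmic and square-root growth.

We have not classified that boundary. For the depolarizing channel at exactly $p=\frac14$ we obtain only $O(\sqrt n)$. We also do not know whether growth strictly between $\log n$ and $\sqrt n$ occurs.

For $\eta>\frac1{t+1}$, our bounds $w_t$ and $u_t$ leave a gap. By the Ahlswede–Khachatrian theorem [13], $w_t$ is the largest $\eta$-biased measure of a family of sets in which any two members share at least $t$ elements. It remains open whether quantum codes can exceed this classical value.

**Note on related work.** Comparing two decoders on a symmetric extension, through signed combinations of their overlaps, is the method of Kondra et al. [2]. Lemma 3 is an operator form of that idea. Our addition in Theorem 4 is to vary the extension and continue analytically, which removes the dependence on $n$.

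For the erasure channel, the bound $\eta+O(1/M)$ is due to [7], [8]; see also [11]. The closest work to Section V is Wilde's second-order analysis [9]. It uses polynomial filters on a biased cube to obtain an $O(\log^2n)$ remainder for $\eta>\frac12$, and it discusses the remaining parameters in an appendix. To our knowledge, the steps with $t\ge2$, the exact exponents in Theorem 8, and Theorem 4 are new. In view of [3], [4], we claim no novelty for the upper bound in Theorem 12.

The interpolation polynomial in Lemma 7 is a version of Friedgut's spectral bound for $t$-intersecting families [12]. The use of Fourier coefficients of Blaschke powers follows Szehr and Zarouf [14]. Proposition 10 exploits the changes of output rank that underlie Siddhu's entropic singularities [15].

## Appendix: Proofs of the auxiliary results

*Proof of Lemma 7.* Put $\alpha=\max_{j<t}|a_j|$. We obtain each bound in (7) separately, and let $u_t$ be the smallest of the resulting constants.

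**The bound $\eta^t$.** The hypothesis is equivalent to $\lambda\le1/t$. Choose the polynomial $p$ of degree less than $t$ for which the numbers $d_k=p(k)(-\lambda)^k$ satisfy $d_1=\dots=d_t=-1$. Since
$$\sum_kW_k\binom kj(-\lambda)^k=(-\lambda)^ja_j,$$
we have $\sum_kW_kd_k=O(\alpha)$. The $t$-th finite difference of $p$ vanishes, so
$$d_0=\sum_{i=1}^t\binom ti\lambda^{-i}=\eta^{-t}-1.$$

We claim that $d_k\ge-1$ for all $k\ge1$. For $t=1$ this follows from $d_k=-(-\lambda)^{k-1}$. For $t\ge2$ and $s\ge1$, Lagrange interpolation gives
$$d_{t+s}=(-1)^{s+1}\frac{(t+s-1)!}{(s-1)!\,(t-1)!}\sum_{i=0}^{t-1}\binom{t-1}i\frac{\lambda^{s+i}}{s+i},$$
and the sum equals $\int_0^\lambda x^{s-1}(1+x)^{t-1}dx$. Thus $d_{t+1}>0$, and
$$|d_{t+2}|=1-(1-t\lambda)(1+\lambda)^t\le1.$$
For $s\ge2$, the integral form gives
$$\frac{|d_{t+s+1}|}{|d_{t+s}|}\le\lambda\,\frac{t+s}s\le\frac1s+\frac1t\le1.$$
This proves the claim. Consequently $\eta^{-t}W(0)-W(1)\le\sum_kW_kd_k=O(\alpha)$.

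**The bound $\lambda^t$.** Let $q$ be holomorphic in the unit disc and continuous on its closure, with $q(0)=1$. With $\beta(z)=(z+\lambda)/(1+\lambda z)$, put
$$c_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}\,q(e^{i\theta})\,\beta(e^{i\theta})^{-t}\,d\theta.$$
The polynomial $\widetilde W=W-\sum_{j<t}a_j(z+\lambda)^j$ vanishes to order $t$ at $-\lambda$. So $\widetilde Wq\beta^{-t}$ is holomorphic in the disc, and the mean value property gives
$$\lambda^{-t}\widetilde W(0)=\sum_k\widetilde W_kc_k.$$
Since $\sum_k|W_k-\widetilde W_k|=O(\alpha)$, we get
$$W(0)\le\lambda^t\sup_k|c_k|\;W(1)+O(\alpha).\tag{11}$$
For $q=1$ we have $|c_k|\le1$, as required.

**The bound $(2+o(1))\gamma_t$.** In (11), take $q(z)=(1-z^2)^a(1+\lambda z)^{-2}$ with $\frac12<a<1$. Write $z=e^{i\theta}$ and $\beta(z)=e^{i\varphi(\theta)}$. Then
$$\varphi'=\frac{1-\lambda^2}{|1+\lambda z|^2},\qquad\varphi''=\frac{2\lambda(1-\lambda^2)\sin\theta}{|1+\lambda z|^4},\qquad\frac{|q|}{\sqrt{|\varphi''|}}\le\frac{2^{a-1/2}}{\sqrt{\lambda(1-\lambda^2)}}.$$
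The phase in $c_k$ is $k\theta-t\varphi(\theta)$. Use a smooth cutoff to separate off the part of the integral within distance $\delta$ of $z=\pm1$.

On a dyadic interval at distance about $x$ from these points, the amplitude and its total variation are $O(x^a)$. The second derivative of the phase has modulus $\Omega(tx)$ there. Van der Corput's lemma [17, Ch. VIII] bounds the contribution by $O(x^{a-1/2}t^{-1/2})$, uniformly in $k$. These contributions sum to $O(\delta^{a-1/2}t^{-1/2})$.

On each of the two remaining arcs, $\varphi''$ has constant sign and is bounded away from zero. So each arc has at most one stationary point. By the stationary phase formula, the arc contributes at most
$$\sup\frac{|q|}{\sqrt{2\pi t|\varphi''|}}+O_\delta(1/t).$$
This is uniform for $k/t$ in a compact neighbourhood of the range of $\varphi'$. For all other $k$, integration by parts gives $O_\delta(1/t)$. Letting $t\to\infty$ and then $\delta\to0$, we obtain
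$$\limsup_{t\to\infty}\ \frac{\lambda^t\sup_k|c_k|}{\gamma_t}\le2^{a+1/2}.$$
Choosing $a=a(t)$ to decrease to $\frac12$ sufficiently slowly completes the proof. ∎

*Proof of Lemma 9.* We use [1, Prop. 20]: for $\nu\ge0$ and $\zeta>0$, there is an entanglement-generating code of dimension $\lfloor\zeta^42^{H^\nu_{\min}(R|E^n)_\Psi}\rfloor$ and error at most $\nu+\zeta$. By definition, $H_{\min}^\nu\ge h$ whenever some state within purified distance $\nu$ of $\Psi^{RE^n}$ is at most $2^{-h}\mathbb 1\otimes\sigma$ for a state $\sigma$.

The unit vector $\Psi'=p^{-1/2}\sum_{x\in\mathcal G}\Psi_x$ has purified distance $\nu=\sqrt{1-p}$ from $\Psi$. By the Cauchy–Schwarz inequality,
$$\Psi'^{RE^n}\le\frac{|\mathcal G|}p\sum_{x\in\mathcal G}\Psi_x^{RE^n}\le\frac{|\mathcal G|^2}{pD}\,\mathbb 1\otimes\bar\sigma,$$
where $\bar\sigma$ is the average of the $\sigma_x$. The resulting code has at least the stated dimension. Its fidelity is at least $1-(\sqrt{1-p}+\zeta)^2\ge p-3\zeta$. ∎

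*Proof of Proposition 10.* We may assume $p>0$. Put $\Omega=V\phi_0$ and $\omega=\Omega^E$. Let $C_0\ge1$ be the reciprocal of the least non-zero eigenvalue of $\omega$.

Split $V\phi_1$ into its four components $v_x$ with respect to $\{P,P^\perp\}\otimes\{Q,Q^\perp\}$. Set $\xi(x)=1$ for $P^\perp\otimes Q$, $\xi(x)=-1$ for $P\otimes Q^\perp$, and $\xi(x)=0$ otherwise.

On a block of $m$ channel uses, send
$$m^{-1/2}\sum_{j=1}^m|j\rangle_R\otimes\phi_0^{\otimes(j-1)}\otimes\phi_1\otimes\phi_0^{\otimes(m-j)}.$$
The output is the sum of the four mutually orthogonal vectors
$$\Psi_x=m^{-1/2}\sum_j|j\rangle_R\otimes\Omega^{\otimes(j-1)}\otimes v_x\otimes\Omega^{\otimes(m-j)},\qquad\|\Psi_x\|=\|v_x\|.$$
With respect to the basis $|j\rangle_R$, the diagonal blocks of $\Psi_x^{RE^m}$ are
$$\tau_j=m^{-1}\,\omega^{\otimes(j-1)}\otimes v_x^E\otimes\omega^{\otimes(m-j)}.$$
We make two observations.

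- By the pinching inequality, $\Psi_x^{RE^m}\le m\sum_j|j\rangle\langle j|\otimes\tau_j$. If $Pv_x=0$, different $j$ have orthogonal supports on $B^m$. The off-diagonal blocks then vanish, and the factor $m$ can be dropped.
- Each $\tau_j$ is at most $\sum_l\tau_l$, which has trace at most $1$. If $Qv_x=v_x$, then $v_x^E\le C_0\omega$, and we have the stronger bound $\tau_j\le(C_0/m)\,\omega^{\otimes m}$.

In all four cases it follows that $\Psi_x^{RE^m}\le C_0\,m^{-\xi(x)}\,\mathbb 1\otimes\sigma_x$ for some state $\sigma_x$.

Now take the tensor product of $k$ blocks of lengths $m_1,\dots,m_k$, and ignore any remaining channel uses. Apply Lemma 9 to the set $\mathcal G$ of strings $(x_1,\dots,x_k)$ with $\prod_im_i^{\xi(x_i)}\ge D$, using $DC_0^{-k}$ in place of $D$. This set has total weight $p$ and at most $4^k$ elements. The proposition follows with $C=16C_0$. ∎
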